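# Stochastic Online Shortest Path Routing: The Value of Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider routing over a directed network whose link delays are geometric, have unknown means, and are observed link by link. Talebi, Zou, Combes, Proutiere and Johansson stated that hop-by-hop routing has the same optimal regret constant as source routing. We show that this fails when the network has cycles, and we determine by how much. Over networks with $|E|$ links and paths of at most $H$ hops, the largest ratio between the two constants is $(1+o(1))|E|H$ as $H$ and $|E|/H$ grow. Among networks with two-way links, the constants agree for all parameters only on line networks. The source-routing constant is NP-hard to approximate within a factor of order $|E|^2$. We then give a policy that attains the smaller, hop-by-hop constant on every network. It solves linear programs of polynomial size, and its finite-time regret bound has a remainder polynomial in the problem parameters.

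## I. Introduction

A sender that does not know the quality of the links of a network can only learn it from the packets it routes. Packets used to test doubtful links arrive late, but without such tests the sender may settle on a slow path. The price of this learning is the *regret*: the expected extra time needed to deliver $N$ packets, compared with always using a best path.

Talebi et al. [1] studied this problem when each transmission on link $i$ succeeds with an unknown probability $\theta_i$. For source routing with per-link feedback, they identified the best possible coefficient $c_2(\theta)$ of $\log N$ in the regret, and they gave index policies with explicit regret bounds. They also asked what is gained by choosing the next link at every node. Their Theorem 4.3 answers that nothing is gained: the hop-by-hop constant $c_3(\theta)$ equals $c_2(\theta)$. They left open the design of a hop-by-hop algorithm with a proven guarantee.

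That answer is correct on acyclic networks, but not on the general directed graphs of their model. A packet routed hop by hop can circle a group of links many times and leave it only once. A packet confined to a loop-free path pays for the way out after every observation. We determine the value of this freedom, and we show how to obtain it.

**1. Regret lower bounds.** Our main result, Theorem 4.2, states that
$$c_3(\theta)\le c_2(\theta)\le a_H|E|H\,c_3(\theta),$$
where $a_H$ is bounded and tends to $1$. It also gives networks on which $c_2/c_3$ comes arbitrarily close to, or exceeds, $(H-1)(|E|-H-1)$. Theorem 4.3 shows that the gain is not confined to special topologies: it occurs on every two-way network other than a line. Proposition 4.4 shows that $c_2$ is hard to approximate.

**2. Routing policy.** We propose GeoLoop, whose regret is $(c_3(\theta)+o(1))\log N$ for every $\theta$, including parameters with several optimal paths. Theorem 5.2 gives a finite-time bound. By Theorem 4.2, GeoLoop can beat *every* uniformly good source-routing policy by a factor of order $|E|H$, and no policy can do so by a larger order.

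**Table I.** Regret under per-link feedback. The notation is defined in Section III.

| Policy | Coefficient of $\log N$ |
|---|---|
| KL-SR [1] | $O(\lvert E\rvert H\,\Delta_{\min}^{-1}\theta_{\min}^{-2})$ |
| GeoCombUCB [1] | $O(\lvert E\rvert\sqrt H\,\Delta_{\min}^{-1}\theta_{\min}^{-2})$ |
| Any uniformly good source-routing policy [1] | at least $c_2(\theta)$ |
| GeoLoop | $c_3(\theta)\le c_2(\theta)\le 2\lvert E\rvert\,\Delta_{\min}^{-1}\theta_{\min}^{-2}$ |

Section II discusses earlier work and Section III defines the problem. Section IV compares the two constants, Section V presents the policy, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

Instance-dependent regret bounds go back to Lai and Robbins [2], and were extended to controlled Markov chains by Graves and Lai [3]. The lower bounds of [1] are derived from [3].

Source routing with per-link feedback is a combinatorial semi-bandit problem. For independent bounded or Gaussian rewards, the factor $\sqrt H$ of [4] was reduced to $\log^2H$ in [5] and removed from the leading term in [6]. The algorithm OSSB [7] targets the Graves–Lai constant in general structured bandits. Cuvelier, Combes and Gourdin [8] solve the Gaussian Graves–Lai program efficiently for several structures, including paths in acyclic graphs. Our planner uses their ideas of working with link totals and discretizing path lengths. When these methods are applied to routing over loop-free paths, the lower bound $c_2$ applies to all of them.

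Hop-by-hop routing is a Markov decision process (MDP). Tranos and Proutiere [9] derived lower bounds with flow-conservation constraints for deterministic MDPs and expressed them through cycles. Boone and Maillard [10] obtained the lower bound for communicating MDPs, and showed that all optimal regions must be sampled heavily. Boone [11] proved that their bound is asymptotically attainable. Our Proposition 4.1 is the routing form of these lower bounds, and we do not claim it, or asymptotic attainability alone, as new. To our knowledge, the hop-by-hop constant has not been compared with $c_2$ since [1]. That comparison is our main contribution. What our policy adds to [11], in the routing model, is polynomial-size planning and a polynomial finite-time remainder.

The policy follows the estimate, plan and check pattern of Lattimore and Szepesvári [12]. The explicit bound on $c_2$ uses the optimal-design argument of Kiefer and Wolfowitz [13].

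## III. Online Shortest Path Routing Problems

### A. Network Model

Let $G=(V,E)$ be a finite directed graph, possibly with parallel links, with source $s$ and destination $d$. Packets stop at $d$, so no link leaves $d$. We keep only the links that lie on some walk from $s$ to $d$.

A transmission on link $i$ takes one slot and succeeds with probability $\theta_i\in(0,1]$, independently of all others. The delay of the link is therefore geometric with mean $m_i=1/\theta_i$. Let $\theta_{\min}=\min_i\theta_i$.

A *path* is a loop-free walk from $s$ to $d$. Let $\mathcal P$ be the set of paths, $H$ their maximal number of links, and $\mathcal C$ the set of simple directed cycles. For $u\in\mathbb R^E$, let $u(q)$ be the sum of $u$ along a path, cycle or walk $q$, counted with multiplicity. Put $D^\star(u)=\min_{p\in\mathcal P}u(p)$ and $D^\star=D^\star(m)$. The *gaps* are
$$\Delta_p=m(p)-D^\star\quad(p\in\mathcal P),\qquad \Delta_q=m(q)\quad(q\in\mathcal C).$$
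Let $\Delta_{\min}$ be the least positive path gap ($\infty$ if there is none), and let $\Delta_0=\min(1,\Delta_{\min})$. Every nonzero gap is at least $\Delta_0$.

Let $E^\star$ be the set of links on optimal paths, and $E^\circ$ the set of the other links that lie on some path. For $i\in E^\circ$, let $p^i$ be a best path through $i$, and let $\Delta_i>0$ be its gap. On $E^\star$, $m_i$ equals the decrease of the distance to $d$ across $i$. Hence every walk from $s$ to $d$ inside $E^\star$ is an optimal path.

### B. Online Routing Policies and Feedback

Packets are sent one after another. We use two of the policy sets of [1].

- **Policy set $\Pi_2$.** The source chooses a path for each packet, knowing the link delays of all earlier packets.
- **Policy set $\Pi_3$.** In each slot, the node holding the packet chooses an outgoing link, knowing the outcomes of all earlier transmissions.

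Thus $\Pi_2\subset\Pi_3$.

### C. Performance Metrics and Objectives

Let $\tau_N$ be the time at which packet $N$ is delivered. The regret is $R^\pi(N)=\mathbb E[\tau_N]-ND^\star$. A policy is *uniformly good* if $R^\pi(N)=o(N^\alpha)$ for all $\theta$ and all $\alpha>0$.

Suppose $\mathbb E[\tau_N]<\infty$. Let $t_i$ and $n_i$ count the attempts and the successes on link $i$ up to time $\tau_N$. Optional stopping gives $\mathbb E[t_i]=m_i\mathbb E[n_i]$. Erasing loops in chronological order splits the walk of each packet into one path and some cycles. If $X_q$ counts the occurrences of $q$ among the first $N$ packets, then $n_i=\sum_{q\ni i}X_q$, and so
$$R^\pi(N)=\sum_{q\in\mathcal P\cup\mathcal C}\mathbb E[X_q]\,\Delta_q.\tag{1}$$
We therefore call $m(W)-D^\star$ the *cost* of a walk $W$. Our aim is to compare the smallest coefficients of $\log N$ in (1) over $\Pi_2$ and over $\Pi_3$.

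## IV. Fundamental Performance Limits

### A. Regret Lower Bounds

The Kullback–Leibler divergence between geometric laws with means $a$ and $b$ is
$$K(a,b)=a\log\frac ba+(a-1)\log\frac{a-1}{b-1}=\int_b^a\frac{a-t}{t(t-1)}\,dt.\tag{2}$$
Write $u\preceq\mu$ if, for each link, either $u_i=\mu_i$ or $1<u_i<\mu_i$. The set of bad mean vectors is
$$B(\theta)=\{u\preceq m:\ u=m\text{ on }E^\star,\ u(p)<D^\star\text{ for some }p\in\mathcal P\}.$$
We call such a path $p$ a *witness* for $u$. Weights $x_q\ge0$ on paths and cycles induce the flow $w_i(x)=\sum_{q\ni i}x_q$. Consider the problem
$$\inf_{x\ge0}\ \sum_qx_q\Delta_q\quad\text{subject to}\quad\sum_iw_i(x)K(m_i,u_i)\ge1\ \text{ for all }u\in B(\theta).\tag{3}$$
Let $c_2(\theta)$ be its value when $q$ ranges over $\mathcal P$, and $c_3(\theta)$ its value when $q$ ranges over $\mathcal P\cup\mathcal C$.

When the optimal path is unique, $c_2$ is the constant of [1, Theorem 4.2]. The bad set used there also allows coordinates $u_i>m_i$ and $u_i=1<m_i$. Resetting the former to $m_i$ and raising the latter slightly keeps $u$ bad and does not increase the sum in (3).

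**Proposition 4.1.** *For $j\in\{2,3\}$, every $\theta$ and every uniformly good $\pi\in\Pi_j$,*
$$\liminf_{N\to\infty}\frac{R^\pi(N)}{\log N}\ge c_j(\theta).$$
*The bound $c_2(\theta)$ also holds for uniformly good policies in $\Pi_3$ under which a packet never returns to a node it has left.*

Theorem 5.2 shows that $c_3$ is attained, so it is the optimal hop-by-hop constant.

### B. The Value of Hop-by-hop Routing

**Theorem 4.2.** *There is a bounded sequence $(a_H)$ with $a_H\to1$ such that the following hold.*

*(i) For every network and every $\theta$,*
$$c_3(\theta)\le c_2(\theta)\le H\min\{a_H|E|,\ \theta_{\min}^{-1}\}\;c_3(\theta).$$

*(ii) For all $H\ge2$ and $n\ge H+2$, there is a network with $n$ links and maximal path length $H$ on which*
$$\sup_{\theta:\,c_3(\theta)>0}\ \frac{c_2(\theta)}{c_3(\theta)}\ge(H-1)(n-H-1).$$

*Consequently, the worst-case ratio is $\Theta(|E|H)$ whenever $H\ge 2$ and $|E|\ge2H+2$. It is $(1+o(1))|E|H$ as $H\to\infty$ and $|E|/H\to\infty$.*

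The difficulty in (i) is to remove all dependence on $\theta$. A link may be arbitrarily cheaper to observe on a cycle than on any path, so source routing cannot reproduce the observations of a hop-by-hop policy at a comparable cost. Instead we modify the bad parameter. Lemma 2 moves its perturbation away from the links that cycles can test cheaply.

Call a network *two-way* if every link $(a,b)$ with $b\ne d$ has a reverse link $(b,a)$, with its own parameter. Call it a *line* if all paths visit the same sequence of nodes.

**Theorem 4.3.** *If the network is acyclic or is a line, then $c_2(\theta)=c_3(\theta)$ for all $\theta$. If it is two-way and is not a line, then $c_3(\theta)<c_2(\theta)$ for some $\theta$ with a unique optimal path.*

**Remark 4.1.** The proof of [1, Theorem 4.3] applies the result of [3] with one control law for each path. This omits the laws that keep the packet on a cycle, which a policy in $\Pi_3$ may follow for a while. By Proposition 4.1, the statement of [1] does hold if loops are forbidden.

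Forbidding loops also makes the optimal constant hard to compute.

**Proposition 4.4.** *It is NP-hard to distinguish instances with $c_2(\theta)\le36$ from instances with $c_2(\theta)\ge|E|^2/99$, for large $|E|$. This holds even when the mean delays are integers at most $|E|^3$.*

### C. Numerical Example

The network $G_{h,k}$ has a node $v$ and the following links:

- a direct link from $s$ to $d$, with mean $D>h+1$;
- a *chain* of $h$ links from $s$ to $v$, each with mean $L>D$;
- $k$ parallel *exits* from $v$ to $d$, each with mean $M>D$;
- a return link from $v$ to $s$, with mean $1$.

Appendix C shows that, for all $a,b>1$ with $ha+b<D$,
$$c_3(\theta)\le\frac{hL+1}{h\,K(L,(D-1)/h)},\qquad c_2(\theta)\ge\frac{hL+M-D}{h\,K(L,a)+K(M,b)/k}.\tag{4}$$

Take $h=1$, $k=5$ and $(D,L,M)=(3,10,100)$, which is a network with three nodes. Take $a=1.2$ and $b=1.79$. Formula (2) gives $K(10,2)>3.68$, $K(10,1.2)<13.06$ and $K(100,1.79)<75.97$. Hence
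$$c_3(\theta)<2.99\qquad\text{and}\qquad c_2(\theta)>3.78.$$

## V. A Routing Policy for Networks with Cycles

### A. Exploration Plans

A plan computed from estimates needs a safety margin. For $\mu\in[1,\infty)^E$, $F\subseteq E$ and $\zeta\ge0$, define
$$B_\zeta(\mu,F)=\{u\preceq\mu:\ u=\mu\text{ on }F,\ u(p)-\zeta|p\setminus F|<D^\star(\mu)\text{ for some }p\in\mathcal P\},$$
$$I_\zeta(w;\mu,F)=\inf_{u\in B_\zeta(\mu,F)}\sum_iw_iK(\mu_i,u_i),$$
with $\inf\emptyset=\infty$. Every witness has a link outside $F$. Let $c_j(\theta,\zeta)$ be defined as $c_j(\theta)$, with the constraint replaced by $I_\zeta(w(x);m,E^\star)\ge1$. Thus $c_j(\theta,0)=c_j(\theta)$.

**Proposition 5.1.** *(i) $c_3(\theta,\zeta)\to c_3(\theta)$ as $\zeta\downarrow0$.*

*(ii) For $0\le\zeta<\Delta_{\min}/H$,*
$$c_3(\theta,\zeta)\le c_2(\theta,\zeta)\le\Big(1-\frac{\zeta H}{\Delta_{\min}}\Big)^{-2}\sum_{i\in E^\circ}\frac{2(1-\theta_i)}{\theta_i^2\Delta_i}.$$

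### B. Routing Policy

GeoLoop works in rounds. In each round it guesses $E^\star$ and tests the guess on fresh samples. It then routes inside the guessed set, for a time that grows exponentially with the accumulated evidence.

For positive link lengths $\mu$, let $W_i(\mu)$ be a shortest walk from $s$ to $d$ through link $i$. It uses $i$ once and every other link at most twice.

---

**Algorithm 1: GeoLoop.** Let $r_0=20|E|$, $F_{r_0-1}=\emptyset$ and $Z_{r_0-1}=0$. For $r=r_0,r_0+1,\dots$:

1. **Estimate.** For each link $i$, send $r^3$ packets along $W_i(\mathbf 1)$, and let $\hat m_i$ be their average delay on $i$. Set
$$F_r=\{i:\ \hat m(W_i(\hat m))\le D^\star(\hat m)+2|E|/r\}.$$

2. **Plan.** If $\|\hat m\|_\infty\le r$, call the planner of Proposition 5.3. It returns either nothing, or weights $x$ on at most $|E|$ paths and cycles such that
$$\|w(x)\|_\infty\le r,\qquad I_{6|E|/r}(w(x);\hat m,F_r)\ge1.\tag{5}$$

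3. **Check.** If there is a plan, do the following.
   - For each path $q$ in the plan, send $\lceil r^4x_q\rceil$ packets on $q$.
   - For each cycle $q$ in the plan, send one packet that reaches $q$, goes round it $\lceil r^4x_q\rceil$ times, and proceeds to $d$. It uses loop-free routes to and from $q$.
   - For each link $i$, send further packets along $W_i(\hat m)$: $4r^8$ of them if $i\in F_r$, and $r^3$ otherwise.

   Let $\bar m$ be the vector of average link delays in this step. The round *passes* if this step is run and $\|\bar m-\hat m\|_\infty\le2/r$.

4. **Exploit.** Set $Z_r=Z_{r-1}+r^4$ if the round passes and $F_r=F_{r-1}$, and $Z_r=0$ otherwise. Send $n=\lfloor e^{Z_r}/r^3\rfloor$ packets, each on a path $p\subseteq F_r$ that minimizes the current index $\omega(p)$.

---

The index is a standard lower confidence bound, computed from the current Step 4 only. If link $i$ has not yet been observed in that step, then $\omega_i=0$. Otherwise, let $k$ be the largest power of two not exceeding its number of observations, and let $\bar m_{i,k}$ be the average of the first $k$. Then
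$$\omega_i=\max(0,1-\varepsilon_k)\,\bar m_{i,k},\qquad \varepsilon_k=\sqrt{8\log(2|E|n^2)/k}.$$
The policy takes only the graph as input.

**Theorem 5.2.** *There is a universal constant $C$ such that, for every network, every $\theta$, every $0<\zeta\le\Delta_0/(2H)$ and every $N\ge3$, the regret of GeoLoop satisfies*
$$R(N)\le c_3(\theta,\zeta)\log N+\Big(\frac{|E|}{\theta_{\min}\zeta}\Big)^{C}(\log N)^{4/5}.$$
*Hence GeoLoop is uniformly good, and*
$$\lim_{N\to\infty}\frac{R(N)}{\log N}=c_3(\theta)\le c_2(\theta)\le\frac{2|E|}{\Delta_{\min}\theta_{\min}^2}.$$

**Remark 5.1.** GeoLoop fixes the whole walk of each packet at the source. Together with Proposition 4.1, this shows that the asymptotic gain of $\Pi_3$ comes entirely from loops. Reacting to failures along the way adds nothing to it. On an acyclic network, GeoLoop belongs to $\Pi_2$.

### C. Implementation

Let $\hat\Delta_q$ denote the gaps computed with $\hat m$ in place of $m$.

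**Proposition 5.3.** *There is a planner that solves one linear program of size polynomial in $|E|$ and $r$, and whose plans satisfy (5). If some weights $x'$ satisfy*
$$\|w(x')\|_\infty\le r\quad\text{and}\quad I_{7|E|/r}(w(x');\hat m,F_r)\ge1+1/r,$$
*then it returns a plan $x$ with $\sum_qx_q\hat\Delta_q\le\sum_qx'_q\hat\Delta_q$.*

The indexes in Step 4 change $O(|E|r^5)$ times. A round therefore needs one linear program and polynomially many shortest path computations. By (11) in Appendix H, the number of rounds up to packet $N$ is $O((\log N)^{1/5})$, plus a term whose mean is polynomial in $|E|$, $1/\theta_{\min}$ and $1/\Delta_0$.

## VI. Conclusions and Future Work

Hop-by-hop routing can reduce the optimal regret constant by a factor of about $|E|H$, and by no more. The gain is due to loops, it appears on every two-way network that is not a line, and GeoLoop obtains all of it.

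We have not optimized $C$, the exponent $4/5$, or the values of $a_H$ for small $H$, and we make no claim about performance at short horizons. It remains open to characterize all directed networks on which the two constants always agree. It would also be useful to know the gain when each packet has a fixed hop limit.

## Appendix A: Properties of the Divergence

Let $\ell(z)=\log(1+1/z)$ for $z>0$. It is decreasing, with $\ell'(z)=-1/(z(z+1))$. For $a\ge1$,
$$\frac1{z+1}\le\ell(z)\le\frac1z,\qquad \ell(z/a)\le a\,\ell(z),\qquad \ell(z/a)\le\log a+\ell(z).\tag{6}$$

**Lemma 1.**

*(a) $K(a,b)\ge(a-b)^2/(2t(t-1))$, where $t=\max(a,b)>1$.*

*(b) For $1<b\le a$,*
$$\frac ab-1-\log\frac ab\le K(a,b)=\int_0^{a-b}\big(\ell(b-1)-\ell(b-1+t)\big)dt\le a\,\ell(b-1)\le\frac a{b-1}.$$

*(c) $K(a,b)$ does not decrease when either argument moves away from the other, and $K(a,\cdot)$ is convex on $(1,a]$. Moreover $K(a+e,b+e)\le K(a,b)$ for $e\ge0$.*

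*(d) Let $\bar m$ be the average of $n$ independent geometric variables with mean $b$. Then $e^{-nK(a,b)}$ bounds $\mathbb P(\bar m\ge a)$ if $a\ge b$, and bounds $\mathbb P(\bar m\le a)$ if $1\le a\le b$. For $0<\varepsilon\le1$,*
$$\mathbb P(|\bar m-b|\ge\varepsilon b)\le2e^{-n\varepsilon^2/8}.$$

*Proof.* Parts (a) and (c) follow from the integral in (2), since $t(t-1)$ is increasing. In (b), the lower bound uses $t(t-1)\le t^2$, and the identity is an integration by parts. Part (d) is the Chernoff bound, combined with (a). ∎

## Appendix B: Proof of Proposition 4.1

Fix $u\in B(\theta)$ and let $\lambda_i=1/u_i$. A routing policy is a sampling rule for Bernoulli arms indexed by $E$. Since $u\preceq m$, the laws of each arm under $\theta$ and $\lambda$ are mutually absolutely continuous. Under this condition, [14, Lemma 1] states that for every event $\mathcal E$ determined at the almost surely finite stopping time $\tau_N$,
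$$\sum_i\mathbb E_\theta[t_i]\,\mathrm{KL}(\theta_i,\lambda_i)\ge\mathrm{KL}\big(\mathbb P_\theta(\mathcal E),\mathbb P_\lambda(\mathcal E)\big),$$
where $\mathrm{KL}$ is the Bernoulli divergence. The left side equals $\sum_i\mathbb E_\theta[n_i]K(m_i,u_i)$. The right side is at least $\mathbb P_\theta(\mathcal E)\log(1/\mathbb P_\lambda(\mathcal E))-\log2$.

Let $\mathcal E$ be the event that at least $N/2$ of the loop-erased paths are optimal for $\theta$. These paths are all suboptimal for $\lambda$. By (1), Markov's inequality and uniform goodness, $\mathbb P_\theta(\mathcal E)\to1$ and $\mathbb P_\lambda(\mathcal E)\le N^{-1+o(1)}$. Hence
$$\liminf_{N\to\infty}\frac1{\log N}\sum_i\mathbb E_\theta[n_i]K(m_i,u_i)\ge1.\tag{7}$$

Suppose that $\liminf R^\pi(N)/\log N$ is finite. By (1), there is a subsequence attaining it along which $\mathbb E[X_q]/\log N$ converges to some $x_q$, for every $q$ with $\Delta_q>0$. Optimal paths contribute nothing to (7). Thus $x$ is feasible for (3), and its cost equals the liminf. If packets never revisit nodes, then $x$ is supported on $\mathcal P$. ∎

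## Appendix C: Proof of Theorem 4.2

### A. Preliminary

For $0<\varepsilon\le1/10$, put
$$A=\max\Big\{\frac H{1-5\varepsilon},\ \frac{16}{\varepsilon^5},\ 13\log\frac{2H}\varepsilon\Big\}.$$

**Lemma 2.** *Let $S$ be a nonempty set of at most $H$ links, with $1<u_i<m_i$ on $S$. With all sums taken over $S$, put*
$$K_i=K(m_i,u_i),\qquad\delta=\sum_i(m_i-u_i),\qquad\rho=\frac1\delta\sum_iK_i.$$
*Then there are $v_i\in(1,m_i]$ such that $\sum_iv_i\le\sum_iu_i$ and, for all $i\in S$,*
$$K(m_i,v_i)\le AK_i,\qquad K(m_i,v_i)\le A\rho\,m_i.$$

*Proof.* We first lower every coordinate. We then use the room this creates to raise the coordinates that violate the last inequality.

Let $\delta_i=m_i-u_i$, $\nu_i=u_i-1$, $\gamma_i=\min\{(1-\varepsilon)\nu_i,\delta_i\}$ and $u_i'=u_i-\gamma_i>1$. By (2),
$$K_i=\delta_i^2\int_0^1\frac{t\,dt}{z_t(z_t+1)},\qquad z_t=(1-t)(m_i-1)+t\nu_i.$$
Replacing $u_i$ by $u'_i$ at most doubles $\delta_i$, and multiplies $z_t$ by at least $\varepsilon$. Therefore
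$$K(m_i,u_i')\le4\varepsilon^{-2}K_i\le AK_i.\tag{8}$$
It now suffices to find $v$ with
$$u'\le v\le m,\qquad \sum_i(v_i-u_i')\le\sum_i\gamma_i,\qquad K(m_i,v_i)\le A\rho m_i.$$
Call a link *mild* if $\delta_i\le2\nu_i/\varepsilon^2$. A mild link has $\gamma_i\ge\varepsilon^2\delta_i/4$.

*Case 1: $\delta\le1$.* Take $v=u'$. By (8), $K(m_i,v_i)\le A\rho\delta\le A\rho m_i$.

*Case 2: the mild links contribute at least $\varepsilon\delta$ to $\delta$.* Then $\sum_i\gamma_i\ge\varepsilon^3\delta/4$. Set $v_i=m_i$ where $K(m_i,u_i')>16\varepsilon^{-5}\rho m_i$, and $v_i=u_i'$ elsewhere. By (8), the means $m_i$ of the raised links sum to at most
$$\frac{4\varepsilon^{-2}\rho\delta}{16\varepsilon^{-5}\rho}=\frac{\varepsilon^3\delta}4.$$
So $v$ has the required properties.

*Case 3: neither of the above.* The links that are not mild and have $\delta_j\ge\varepsilon\delta/H$ contribute at least $(1-2\varepsilon)\delta$. One of them, say $j$, therefore satisfies $K_j/\delta_j\le\rho/(1-2\varepsilon)$. Restricting the integral in Lemma 1(b) to $t\ge\varepsilon\delta_j$ gives $K_j\ge(1-\varepsilon)\delta_j\big(\ell(\nu_j)-\ell(\varepsilon\delta_j)\big)$. Hence
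$$\ell(\nu_j)-\ell(\varepsilon\delta_j)\le\rho':=\frac\rho{1-3\varepsilon}.\tag{9}$$

Since $j$ is not mild, $\gamma_j=(1-\varepsilon)\nu_j$ and $\varepsilon\delta_j>2\nu_j/\varepsilon$. Take $v_i=\min\{m_i,\ u_i'+\gamma_j/H\}$. The total increase is at most $\gamma_j$, and Lemma 1(b) gives $K(m_i,v_i)\le m_i\,\ell(\gamma_j/H)$. It remains to show that $\ell(\gamma_j/H)\le A\rho$.

If $\nu_j\ge1$, then (6) gives $\ell(\varepsilon\delta_j)\le\varepsilon/(2\nu_j)\le\varepsilon\,\ell(\nu_j)$. By (6) and (9),
$$\ell(\gamma_j/H)\le\frac{H\,\ell(\nu_j)}{1-\varepsilon}\le\frac{H\rho'}{(1-\varepsilon)^2}\le\frac{H\rho}{1-5\varepsilon}.$$

If $\nu_j<1$, then (9) gives $\rho'\ge\ell(\nu_j)-\ell(2\nu_j)\ge\log(4/3)>1/4$. Since $\delta>1$, we also have $\varepsilon\delta_j\ge\varepsilon^2/H$, so $\ell(\varepsilon\delta_j)\le\log(2H/\varepsilon^2)$. By (6) and (9),
$$\ell(\gamma_j/H)\le\log(2H)+\rho'+\log\frac{2H}{\varepsilon^2}=\rho'+2\log\frac{2H}{\varepsilon}\le9\rho'\log\frac{2H}\varepsilon\le13\rho\log\frac{2H}\varepsilon.\qquad∎$$

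### B. Proof of Statement (i)

The inequality $c_3\le c_2$ is immediate from the definitions. Let $x$ be feasible for $c_3$. Write its flow as $w^{\mathcal P}+w^{\mathcal C}$, the parts carried by paths and by cycles. Let $X$ be the cost of the paths, and $Y=\sum_im_iw_i^{\mathcal C}$ the cost of the cycles.

Define path weights $x'$ as follows. Multiply the path weights of $x$ by $A$, and for each $i\in E^\circ$ add weight $AY/\Delta_i$ to $p^i$. The cost of $x'$ is at most $A|E|(X+Y)$.

To check that $x'$ is feasible, take $u\in B(\theta)$ with witness $p$. We may assume that $u=m$ outside $p$. Apply Lemma 2 to $S=\{i:u_i<m_i\}\subseteq p\cap E^\circ$, and extend $v$ by $m$. Then $v\in B(\theta)$, and $\delta>\Delta_p\ge\Delta_i$ for $i\in S$. The feasibility of $x$ gives
$$\begin{aligned}1&\le\sum_{i\in S}(w_i^{\mathcal P}+w_i^{\mathcal C})K(m_i,v_i)\le A\sum_{i\in S}w_i^{\mathcal P}K_i+A\rho Y\\&\le\sum_{i\in S}\Big(Aw_i^{\mathcal P}+\frac{AY}{\Delta_i}\Big)K_i\le\sum_iw_i(x')K(m_i,u_i).\end{aligned}$$
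Thus $c_2\le A|E|c_3$. With $\varepsilon=H^{-1/6}/10$, the sequence $a_H=A/H$ tends to $1$.

For the other bound, keep the path weights of $x$ and add weight $w_i^{\mathcal C}$ to $p^i$ for each $i\in E^\circ$. The new flow dominates $w(x)$ on $E^\circ$, so it is feasible. Its cost is $X+\sum_{i\in E^\circ}\Delta_iw_i^{\mathcal C}$. Hence
$$c_2(\theta)\le\max\Big\{1,\ \max_{i\in E^\circ}\frac{\Delta_i}{m_i}\Big\}\,c_3(\theta)\le\frac H{\theta_{\min}}\,c_3(\theta).\tag{10}$$

### C. Proof of Statement (ii)

We first prove (4). In $G_{h,k}$, every witness consists of the chain and one exit. The coordinates of a bad vector on the chain therefore sum to less than $D-1$. By convexity and monotonicity, their divergences sum to at least $hK(L,(D-1)/h)$. Giving the reciprocal of this number as weight to the only cycle proves the first bound.

Now take feasible path weights, with total weight $X$ on the $k$ suboptimal paths. Some exit carries flow at most $X/k$. Lower the mean of this exit to $b$, and the means of the chain to $a$. The constraint for this bad vector gives $X\big(hK(L,a)+K(M,b)/k\big)\ge1$, which proves the second bound.

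Take $h=H-1$, $k=n-H-1$, $D>2h+2$, $a=2$ and $b=D-2h-1$. Here $c_3>0$, because $B(\theta)$ is not empty. By (4) and Lemma 1(b),
$$\liminf_{M\to\infty}c_2\ge k(D-2h-2)\ \text{ for each }L,\qquad\limsup_{L\to\infty}\ \sup_M\ c_3\le\frac{D-1}h.$$
Letting $D\to\infty$ gives $\sup c_2/c_3\ge hk$. ∎

**Remark C.1.** The return link of $G_{h,k}$ lies on no path, but this is not essential. Let the chain run from a new node $v_0$ to $v$, and add nodes $t$ and $z$. Replace the direct link and the return link by:

- $(t,d)$ with mean $D$, and $(z,t)$ with mean $M$;
- $(s,t)$, $(s,v_0)$, $(s,z)$, $(v,z)$ and $(z,v_0)$, each with mean $1$.

Every link now lies on a path. Every witness still contains the chain, every path through the chain has gap at least $M$, and the chain lies on a cycle of gap $hL+2$. The same argument gives $\sup c_2/c_3\ge hk$.

## Appendix D: Proof of Theorem 4.3

An acyclic network has $\mathcal C=\emptyset$. In a line, a link $i\in E^\circ$ can replace the parallel link of an optimal path. So $\Delta_i\le m_i$, and (10) gives $c_2=c_3$.

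Now suppose that the network is two-way and is not a line.

**The instance.** Let $a$ be the last node of the longest common prefix of the node sequences of all paths. Let $p^\star$ be a path with the fewest links, and let $e$ be its link out of $a$. Let $O_a$ be the set of links other than $e$ by which some path leaves $a$.

Choose $i=(a,b)\in O_a$ whose head differs from that of $e$. The node $b$ is not on $p^\star$: it is not in the common prefix, and if it came later on $p^\star$, then $i$ would be a shortcut. In particular $b\ne d$, so there is a reverse link $i'=(b,a)$. Let $O_b$ be the nonempty set of links by which some path leaves $b$. Since $a$ precedes $b$ on every path that visits $b$, we have $i'\notin O_b$.

Put $J=(O_a\setminus\{i\})\cup O_b$. For $D>2H+1$ and $M\ge L>D+H$, assign the means as follows:

- $D$ to $e$, and $1$ to the other links of $p^\star$;
- $L$ to $i$, and $M$ to the links of $J$;
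- $2$ to all remaining links.

Then $p^\star$ is the unique optimal path, and $D\le D^\star<D+H$. A path through $e$ has at least as many links as $p^\star$, so it is never a witness.

Let $O'_a$ consist of the links of $O_a$ that lie on a path avoiding $b$. Put $J_1=O_a'\cup O_b\subseteq J$ and $k=|J_1|$. Each $j\in J_1$ lies on a path $P_j$ that avoids $e$ and meets $J$ only in $j$. For $j\in O_a'$, take a path through $j$ that avoids $b$. For $j\in O_b$, take a path through $j$ and replace its segment from $a$ to $b$ by $i$.

**Lower bound on $c_2$.** Take feasible path weights with flow $w$, and let $X=\sum_{j\in J}w_j$. Their cost is at least $(M-D^\star)X$. Also $w_i\le X$, because every path through $i$ continues through $O_b$.

For $j\in J_1$, lowering $m_i$ to $2$ and $m_j$ to $D-2H$ gives a bad vector with witness $P_j$. Thus $w_jK(M,D-2H)+XK(L,2)\ge1$. Summing over $j\in J_1$ gives $X\big(K(M,D-2H)+kK(L,2)\big)\ge k$. By Lemma 1(b), for each $L$,
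$$\liminf_{M\to\infty}c_2\ge k(D-2H-1).$$

**Upper bound on $c_3$.** Let $\varepsilon=1/(2|E|+1)$, and add up the following weights:

- $D^\star/M$ on $P_j$, for each $j\in O_a'$;
- $(1-\varepsilon)^2D^\star/M$ on $P_j$, for each $j\in O_b$;
- $\varepsilon^2D^\star/M$ on some path through $j$, for each $j\in O_a\setminus\{i\}$;
- $\varepsilon^2D^\star/L$ on the cycle $\{i,i'\}$.

A path has at most two links in $J$. So, as $M\to\infty$ and then $L\to\infty$, the limit of the cost is at most
$$D^\star\big(k-2\varepsilon+\varepsilon^2+2|E|\varepsilon^2\big)=D^\star(k-\varepsilon).$$

Let $u$ be bad with witness $p$. All coordinates of $u$ on $p$ are below $D^\star$. By Lemma 1(b), $K(m_j,u_j)\ge(1-o(1))m_j/u_j$ for $j\in p\cap(O_a\cup O_b)$ as $L\to\infty$, uniformly in $u$ and $M\ge L$.

If $p$ avoids $b$, it contains some $j\in O_a'$, and $w_jm_j/u_j\ge1$. Otherwise it contains links $j\in O_a$ and $j'\in O_b$, and the Cauchy–Schwarz inequality gives
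$$\frac{w_jm_j}{u_j}+\frac{w_{j'}m_{j'}}{u_{j'}}\ge D^\star\Big(\frac{\varepsilon^2}{u_j}+\frac{(1-\varepsilon)^2}{u_{j'}}\Big)\ge\frac{D^\star}{u_j+u_{j'}}\ge1.$$
The weights are therefore feasible after multiplication by $1+o(1)$, and
$$\limsup_{L\to\infty}\limsup_{M\to\infty}c_3\le(D+H)(k-\varepsilon).$$
For large $D$, this is smaller than $k(D-2H-1)$. ∎

## Appendix E: Proof of Proposition 4.4

Given a directed graph $G_0=(V_0,E_0)$ and distinct nodes $a_1,b_1,a_2,b_2$, it is NP-complete to decide whether there are node-disjoint routes from $a_1$ to $b_1$ and from $a_2$ to $b_2$ [15]. We may assume that $b_1$ is reachable from $a_1$.

Let $h=\max\{30,\ |V_0|+|E_0|+5\}$. Give the links of $G_0$ mean $1$. Add nodes $s,t,v,d$ and the following links:

- $(s,t)$, $(s,a_1)$, $(v,a_2)$ and $(b_2,t)$, with mean $1$;
- $(t,d)$, with mean $5h-1$;
- a chain of $h$ links from $b_1$ to $v$, each with mean $10$;
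- $h$ parallel exits from $v$ to $d$, each with mean $h^3$.

Delete the links that lie on no walk from $s$ to $d$. Then $2h\le|E|\le3h$, and a path has at most $h$ links of mean $1$. The unique optimal path is $s,t,d$, with $D^\star=5h$. No path through $(t,d)$ is a witness, so every witness contains the chain.

If the disjoint routes exist, some path contains both the chain and $(t,d)$. Its gap is at most $11h$. The argument for the first bound in (4), applied to this path, gives
$$c_2\le\frac{11h}{hK(10,5)}\le\frac{11}{1-\log2}<36.$$

Otherwise, every path through the chain ends with an exit and has gap at least $h^3$. Let $X$ be the total weight of these paths in a feasible solution. Lower the means of the chain to $2$, and the mean of the least used exit to $h+1$. This gives a path of mean delay at most $4h+1<D^\star$. By Lemma 1(b),
$$1\le X\big(hK(10,2)+K(h^3,h+1)/h\big)\le11hX.$$
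Hence $c_2\ge h^2/11\ge|E|^2/99$. ∎

## Appendix F: Proof of Proposition 5.1

**Statement (i).** Clearly $c_3(\theta,\zeta)\ge c_3(\theta)$. Take $x$ feasible for $c_3(\theta)$. At an arbitrarily small extra cost, we may assume that $w=w(x)$ is positive on every link. It suffices to show that $\liminf_{\zeta\downarrow0}I_\zeta(w;m,E^\star)\ge1$.

Suppose not. Then there are $\eta>0$, $\zeta_k\to0$ and $u^k\in B_{\zeta_k}(m,E^\star)$ with $\sum_iw_iK(m_i,u_i^k)\le1-\eta$. Pass to a subsequence with a common witness $p$ and a limit $u$. For $m_i>1$, $K(m_i,b)\to\infty$ as $b\downarrow1$, so $u\preceq m$.

Moreover $u(p)\le D^\star<m(p)$, so $u_j<m_j$ for some $j\in p$. Lowering $u_j$ slightly gives an element of $B(\theta)$ that violates the constraint for $x$. This is a contradiction.

**Statement (ii).** For $i\in E^\circ$, put $\alpha_i=2m_i(m_i-1)/\Delta_i=2(1-\theta_i)/(\theta_i^2\Delta_i)$. A link with $m_i=1$ cannot be lowered, so the sums over links below are restricted to $i\in E^\circ$ with $\alpha_i>0$.

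Maximize $\sum_i\alpha_i\log w_i(x)-\sum_px_p\Delta_p$ over nonnegative weights on the suboptimal paths. A maximizer exists because their gaps are positive. It satisfies $\sum_{i\in p}\alpha_i/w_i\le\Delta_p$, with equality when $x_p>0$. Multiplying by $x_p$ and summing shows that its cost is $\sum_i\alpha_i$. Since $\Delta_i\le\Delta_p$ for $i\in p$, we also have
$$\sum_{i\in p}\frac{2m_i(m_i-1)}{w_i}\le\Delta_p^2.$$

If $p$ is a witness for $u\in B_\zeta(m,E^\star)$, then $\sum_{i\in p}(m_i-u_i)\ge(1-\zeta H/\Delta_{\min})\Delta_p$. Lemma 1(a) and the Cauchy–Schwarz inequality now give $\sum_iw_iK(m_i,u_i)\ge(1-\zeta H/\Delta_{\min})^2$. Rescaling $x$ completes the proof. ∎

## Appendix G: Proof of Proposition 5.3

Write $F=F_r$ and $\xi=7|E|/r<1$. Both $\xi$ and the entries of $\hat m$ are multiples of $r^{-3}$. The *allowed values* for link $i$ are $\hat m_i$ and, if $i\notin F$, the multiples of $r^{-3}$ in $(1,\hat m_i)$. For each allowed value $y$, choose a rational $\tilde K_{i,y}$ between $K(\hat m_i,y)/(1+1/r)$ and $K(\hat m_i,y)$. By Lemma 1(a), $O(\log r)$ bits suffice.

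Build an auxiliary graph on the pairs $(a,t)$, where $a\in V$ and $t$ is a multiple of $r^{-3}$ in $[0,D^\star(\hat m))$. For each link $i=(a,b)$ and each allowed value $y$, add the arcs
$$(a,t)\longrightarrow\big(b,\ t+y-\xi\,\mathbf 1\{i\notin F\}\big)\quad\text{of length }w_i\tilde K_{i,y},$$
whenever both ends exist. The second coordinate increases along every arc. Let $\tilde I(w)$ be the distance from $(s,0)$ to the set of pairs $(d,t)$. We claim that
$$\frac{I_\xi(w;\hat m,F)}{1+1/r}\le\tilde I(w)\le I_{6|E|/r}(w;\hat m,F).$$

For the first inequality, project an auxiliary route onto $G$ and erase its loops. This increases neither its length nor its final second coordinate. The remaining values, extended by $\hat m$, form an element of $B_\xi(\hat m,F)$.

For the second, take $u\in B_{6|E|/r}(\hat m,F)$ with witness $p$, and round its coordinates up to allowed values. No divergence increases, and $u(p)$ grows by at most $r^{-3}|p\setminus F|$. So $p$ lifts to an auxiliary route, and the claim follows.

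The condition $\tilde I(w)\ge1$ holds exactly when there is a potential $\phi$ with $\phi(s,0)=0$ and $\phi(d,t)\ge1$ for all $t$, whose increase along each arc is at most the length of that arc. These constraints are linear in $(w,\phi)$. Add the constraints $0\le w_i\le r$ and flow conservation at all nodes other than $s$ and $d$. Minimize
$$\sum_i\hat m_iw_i-D^\star(\hat m)\sum_{i\text{ entering }d}w_i.$$
If the program is feasible, decompose an optimal flow into at most $|E|$ paths and cycles, and return their weights $x$. For any such decomposition the objective equals $\sum_qx_q\hat\Delta_q$. Both assertions now follow from the claim. ∎

## Appendix H: Proof of Theorem 5.2

### A. Preliminary

**Lemma 3.** *If $\|\mu-\mu'\|_1\le\beta$, then $I_\zeta(w;\mu',F)\ge I_{\zeta+2\beta}(w;\mu,F)$.*

*Proof.* Let $u'\in B_\zeta(\mu',F)$ have witness $p$. Put $e_i=|\mu_i-\mu_i'|$ and $u_i=\min(\mu_i,u_i'+e_i)$. Then $u\preceq\mu$ and $u=\mu$ on $F$. Also $u(p)\le u'(p)+\beta$, $D^\star(\mu')\le D^\star(\mu)+\beta$ and $|p\setminus F|\ge1$. Hence $u\in B_{\zeta+2\beta}(\mu,F)$. Whenever $u_i<\mu_i$, Lemma 1(c) gives
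$$K(\mu_i,u_i)\le K(\mu_i'+e_i,u_i'+e_i)\le K(\mu_i',u_i').\qquad∎$$

Call $F_r$ *wrong* if it contains no optimal path.

**Lemma 4.** *Conditionally on the history up to the end of Step 2, a round in which $F_r$ is wrong passes with probability at most $e^{-r^4}$.*

*Proof.* We may assume that there is a plan. The numbers $n_i$ of observations in Step 3 are then fixed, and the averages $\bar m_i$ are independent. We have $n_i\ge r^4w_i(x)$ for all $i$, and $n_i\ge4r^8$ on $F_r$.

Suppose first that $|m_i-\hat m_i|>3/r$ for some $i\in F_r$. Let $a$ be the endpoint of $[\hat m_i-2/r,\hat m_i+2/r]$ nearer to $m_i$. Then $|a-m_i|>1/r$ and $a+1/r\le r+1$. By Lemma 1(c) and (a),
$$K(a,m_i)\ge\frac{r^{-2}}{2r(r+1)}\ge\frac1{4r^4}.$$
Lemma 1(d) gives the claim in this case.

Otherwise, put $u_i=\min(\hat m_i,m_i+3/r)$. Then $u\preceq\hat m$ and $u=\hat m$ on $F_r$. Let $p$ be optimal for $m$, and let $\hat p$ be optimal for $\hat m$. We have $\hat p\subseteq F_r$ by construction, and $p\not\subseteq F_r$ because $F_r$ is wrong. Since $\hat p$ is not optimal for $m$,
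$$u(p)\le D^\star+\frac{3|E|}r<m(\hat p)+\frac{3|E|}r\le D^\star(\hat m)+\frac{6|E|}r.$$
Thus $u\in B_{6|E|/r}(\hat m,F_r)$.

If $u_i<\hat m_i$, passing requires $\bar m_i\ge\hat m_i-3/r>m_i$. By Lemma 1(d) and (c), this has probability at most $e^{-n_iK(\hat m_i,u_i)}$. Multiplying over these links and using (5) gives the claim. ∎

**Lemma 5.** *Let $\Sigma=\sum_im_i$. If $F_r$ is not wrong and Step 4 sends $n\ge1$ packets, then its conditional expected cost is at most*
$$\Sigma+65\,|E|\,\Sigma^3\Delta_0^{-2}\log(2|E|n^2).$$

*Proof.* Each packet costs at most $\Sigma$. By Lemma 1(d) and a union bound over links and over $k\le n$, with probability at least $1-1/n$ all indexes of observed links satisfy $(1-2\varepsilon_k)m_i\le\omega_i\le m_i$. The complementary event contributes at most $\Sigma$.

On the good event, the chosen path has $\omega(p)\le D^\star$. If it is suboptimal, then one of its links is unobserved or has $\varepsilon_k\ge\Delta_0/(2\Sigma)$. That link has fewer than $64\Sigma^2\Delta_0^{-2}\log(2|E|n^2)$ observations, and it now receives another. Summing over links gives the bound. ∎

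### B. Proof of the Theorem

Write $c=c_3(\theta,\zeta)$. The symbol $\mathrm{poly}$ denotes a quantity bounded by a universal power of $|E|/(\theta_{\min}\zeta)$, a number that is at least $2$. The quantities $\Sigma$ and $1/\Delta_0$ are of this form, and so is $c$ by Proposition 5.1(ii).

The infimum defining $c$ is attained, since the feasible set is closed, optimal paths can be given weight zero, and all other gaps are positive. Let $x^\circ$ be a minimizer with no weight on optimal paths. Then $\|w(x^\circ)\|_\infty\le c/\Delta_0$.

**Accurate rounds.** Call round $r$ *accurate* if $\|\hat m-m\|_\infty\le1/r$ and, when Step 3 is run, $\|\bar m-m\|_\infty\le1/r$. Each of these averages uses at least $r^3$ fresh observations. By Lemma 1(d), the round is inaccurate with probability at most $4|E|e^{-r\theta_{\min}^2/8}$. Let $\sigma$ be the larger of the last inaccurate round and
$$r_1=\big\lceil\max\{20|E|/\zeta,\ 2/\theta_{\min},\ 2c/\Delta_0\}\big\rceil.$$
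Then
$$\mathbb E[\sigma^9]\le r_1^9+4|E|\sum_rr^9e^{-r\theta_{\min}^2/8}\le\mathrm{poly}.$$

Fix $r>\sigma$ and put $\beta=|E|/r\le\zeta/20$. Then $\|\hat m\|_\infty\le r$, $\|\hat m-m\|_1\le\beta$ and $|D^\star(\hat m)-D^\star|\le\beta$. For $i\in E^\star$,
$$\hat m(W_i(\hat m))\le D^\star+\beta\le D^\star(\hat m)+2\beta.$$
For $i\notin E^\star$, the walk $W_i(\hat m)$ costs at least $\Delta_0$ and uses each link at most twice, so
$$\hat m(W_i(\hat m))\ge D^\star+\Delta_0-2\beta>D^\star(\hat m)+2\beta.$$
Hence $F_r=E^\star$.

Since $9\beta\le\zeta$, Lemma 3 gives $I_{7\beta}(w(x^\circ);\hat m,E^\star)\ge1$. Proposition 5.3 therefore applies with $x'=(1+1/r)x^\circ$. A plan $x$ is returned, and the round passes because it is accurate.

Every $q$ satisfies $\hat\Delta_q\ge0$ and $|\hat\Delta_q-\Delta_q|\le2\beta$, and nonzero gaps are at least $\Delta_0$. Consequently
$$\sum_qx_q\Delta_q\le\Big(1+\frac1r\Big)\frac{1+2\beta/\Delta_0}{1-2\beta/\Delta_0}\,c\le c+\frac{\mathrm{poly}}r.$$

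For $i\in F_r$, every link of $W_i(\hat m)$ belongs to $F_r=E^\star$, by the definition of $F_r$. The $4r^8$ packets sent along this walk thus cost nothing. Rounding the plan and travelling to and from its cycles costs at most $3|E|\Sigma$. In total, Steps 1–3 of a round $r>\sigma$ cost at most $cr^4+\mathrm{poly}\cdot r^3$. In any round, the cap in (5) ensures that they cost at most $\mathrm{poly}\cdot r^8$.

**Number of rounds.** Let $T\ge20$ be the round that contains packet $N$. If $T\ge\sigma+3$, then $Z_{T-1}\ge\sum_{r=\sigma+2}^{T-1}r^4$. Round $T-1$ is completed before packet $N$, so $Z_{T-1}\le\log N+3\log T$. Whether or not $T\ge\sigma+3$, it follows that
$$\sum_{r=1}^Tr^4\le\log N+2T^4+(\sigma+2)^5.$$
The left side is at least $T^5/5$, and $2T^4\le T^5/10$. Therefore
$$T^5\le10\log N+10(\sigma+2)^5.\tag{11}$$
Steps 1–3 of all rounds up to $T$ thus cost at most
$$\mathrm{poly}\cdot\sigma^9+c\sum_{r=1}^Tr^4+\mathrm{poly}\cdot T^4\le c\log N+\mathrm{poly}\cdot\big((\log N)^{4/5}+\sigma^9\big).\tag{12}$$

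**Cost of Step 4.** We bound its expected cost summed over all rounds. There are three cases.

If $F_r=E^\star$, the step costs nothing.

For the rounds in which $F_r$ is wrong, put $Y_r=e^{Z_r}\mathbf 1\{F_r\text{ is wrong}\}$. We can have $Y_r>1$ only if $F_r=F_{r-1}$ is wrong and the round passes, and then $Y_r=e^{r^4}Y_{r-1}$. Lemma 4 gives $\mathbb E[Y_r]\le1+\mathbb E[Y_{r-1}]$, so $\mathbb E[Y_r]\le r$. These steps have total expected cost at most $\Sigma\sum_{r\ge r_0}r^{-2}\le\Sigma$.

If $F_r$ is neither wrong nor equal to $E^\star$, then $r\le\sigma$. Since $Z_r\le r^5$, Lemma 5 bounds the conditional expected cost of the step by $\mathrm{poly}\cdot r^5$. These steps have total expected cost at most
$$\mathrm{poly}\cdot\sum_rr^5\,\mathbb P(\sigma\ge r)\le\mathrm{poly}\cdot\mathbb E[\sigma^6]\le\mathrm{poly}.$$

**Conclusion.** Take expectations in (12), add the cost of Step 4, and use (1). This proves the finite-time bound. In particular, GeoLoop is uniformly good. Letting $N\to\infty$ and then $\zeta\downarrow0$, Proposition 5.1(i) gives $\limsup R(N)/\log N\le c_3(\theta)$. Proposition 4.1 gives the matching lower bound, and Proposition 5.1(ii) with $\zeta=0$ gives the last inequality of the theorem. ∎
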